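# THE QUERY COMPLEXITY OF ROBUSTNESS ASSESSMENT AND DEFENSE ON INDEPENDENT CATEGORICAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient methods for assessing robustness on categorical data rely on smoothness or other structure in the classifier. We determine what the task costs without such assumptions. We consider an arbitrary two-class classifier accessed through label queries, $n$ independent categorical features, and an attacker who changes $r\le\sqrt n$ of them. The benchmark is the best possible defense of the classifier, up to a small constant additive error and a small constant relative slack in the budget.

Deciding which inputs can be protected takes $\exp(\tilde\Theta(\min\{r,\sqrt n/r\}))$ queries per input, regardless of the number of categories. Protecting them takes $\exp(\tilde\Theta(\min\{r,n/r^2\}))$ queries per prediction, given known marginals and polynomially many categories. Both lower bounds hold for adaptive algorithms on uniform binary features. The worst-case exponents are therefore $n^{1/4}$ for assessment and $n^{1/3}$ for defense. The assessment algorithm rests on a dimension-free inequality for repairing robustness constraints that hold only on average.

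## 1 INTRODUCTION

Malware detectors, intrusion filters and gene classifiers read long lists of categorical features, and an attacker can often edit a few of them. The operator of such a system needs to know which decisions can be protected and what protection will cost. Often the operator can only query the model.

Some vulnerabilities are accidents that a defense could remove. Take a constant classifier on $\{\pm1\}^n$ and relabel each input independently with probability $1/\binom nr$. A constant fraction of the inputs can now be attacked with $r$ edits, and detecting this takes $\Omega(\binom nr)$ queries. Yet ignoring the rare labels restores full robustness. We study the risk that no defense can remove.

**Definition 1** *Let $\mu$ be a product distribution with full support on a finite set $\mathcal X=\Sigma_1\times\dots\times\Sigma_n$, and let $d$ be the Hamming distance. For a classifier $f:\mathcal X\to\{0,1\}$ and a replacement $g:\mathcal X\to\{0,1\}$, put*

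$$\mathrm{Rob}_r(g)=\{x: g(x')=f(x)\text{ whenever }d(x,x')\le r\},\qquad \mathcal R_r(f)=1-\max_g\mu(\mathrm{Rob}_r(g)).$$

Thus $\mathcal R_r(f)$ is the optimal adversarial risk of the task labelled by $f$. Bao et al. (2022) asked whether adversarial risk on categorical inputs can be assessed with provable accuracy for a general classifier. Their guarantees concern greedy attacks and depend on smoothness constants. We ask two questions about classifiers with no such structure.

- **Q1** How many queries does it take to tell which inputs a near-optimal defense can protect?
- **Q2** How many queries per prediction does it take to run such a defense?

The difficulty is that a Hamming ball contains $n^{\Omega(r)}$ points, and the few features that matter can differ from one input to the next. We answer both questions up to a logarithmic factor in the exponent, allowing a small additive error and a small relative slack in the budget.

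**First**, assessment has exponent $\min\{r,\sqrt n/r\}$ (Theorem 1). The algorithm works for every product distribution, and its cost does not depend on the number of categories. It also estimates $\mathcal R_r(f)$. For $r\ge n^{1/4}$, this estimator is optimal among non-adaptive ones, up to the same logarithmic factor (Theorem 2).

**Second**, defense has exponent $\min\{r,n/r^2\}$, for known marginals and polynomially many categories (Theorem 3). For $r=n^\alpha$ with $1/4<\alpha<1/2$, defense is therefore superpolynomially more expensive than assessment.

**Third**, we prove a nonlinear Efron–Stein inequality for robustness constraints on product spaces (Theorem 4). It gives both the fast assessor and its independence of the alphabets.

## 2 RELATED WORK

Bhagoji et al. (2019) and Pydi & Jog (2020) expressed optimal adversarial risk through matching and transport. Observation 1 below is a form of their duality. Ashtiani et al. (2020) studied black-box certification for given hypothesis classes, including a version with slack in the budget. Randomized smoothing provides discrete certificates (Lee et al., 2019; Levine & Feizi, 2020), but does not promise to approach the best defense.

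The closest algorithms are the local Lipschitz filters of Lange et al. (2023). For functions on the cube with range $[0,r]$, they use $n^{O(r)}$ queries. Their nearly matching lower bound concerns filters that must reproduce every Lipschitz function exactly. It does not apply to guarantees measured under a product distribution, and our bounds decrease once $r$ is large.

Local matching algorithms (Nguyen & Onak, 2008; Ghaffari, 2022) and low-degree learning (Linial et al., 1993) can be adapted to give the exponents $r$ and $n/r^2$. This is how we obtain our small-budget assessor and our defenses. The main new results are the exponent $\sqrt n/r$ and the adaptive lower bounds.

Three ideas come from monotonicity testing. The gradient-flow step in Theorem 4 follows the proofs of directed Poincaré inequalities by Ferreira Pinto (2024) and Fei & Ferreira Pinto (2025). Subsampling the alphabets follows Black et al. (2020), with a different analysis. Hiding a few decisive features among many addressing features is due to Pallavoor et al. (2022) and Chen et al. (2024). The latter obtain a non-adaptive $2^{\Omega(n^{1/4})}$ lower bound for tolerant monotonicity testing from a similar trade-off, and Theorem 2(b) adapts their argument. To handle adaptive queries, we give each region its own hidden features and make the region invisible from the input under examination.

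## 3 ROBUSTNESS ASSESSMENT AND DEFENSE

Two inputs *conflict* if they have different labels and lie within distance $2r$. Let $\mathcal P_r(f)$ be the set of functions $p:\mathcal X\to[0,1]$ with $p(x)+p(y)\le1$ for every conflicting pair.

**Observation 1** *The indicator of every set $\mathrm{Rob}_r(g)$ lies in $\mathcal P_r(f)$. Conversely, for each $p\in\mathcal P_r(f)$ there is a random $g$ with $\Pr[x\in\mathrm{Rob}_r(g)]\ge p(x)$ for all $x$.*

The first claim holds because the $r$-balls of conflicting inputs meet. For the second, draw $\vartheta$ uniformly from $(0,1)$ and let $g$ indicate the $r$-neighborhood of $\{f=1,\ p>\vartheta\}$. This protects that set, and also $\{f=0,\ p>1-\vartheta\}$.

**Definition 2** *Let $r\le R$. An **$(r,R,\varepsilon)$-assessor** is a randomized algorithm that receives $x$, queries $f$, and answers "safe" or "unsafe". For every $f$, the probability $a_f(x)$ of the answer "safe" must satisfy:*

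- *(soundness) $\mathbb E_\mu(a_f-p)_+\le\varepsilon$ for some $p\in\mathcal P_r(f)$;*
- *(completeness) $\mathbb E_\mu a_f\ge1-\mathcal R_R(f)-\varepsilon$.*

*An **$(r,R,\varepsilon)$-defense** receives $x$ and a random seed $\omega$, queries $f$, and returns a label $g_\omega(x)$. For every $f$ it must satisfy $\mathbb E_\omega\,\mu(\mathrm{Rob}_r(g_\omega))\ge1-\mathcal R_R(f)-\varepsilon$.*

*The **cost** of either algorithm is its largest number of queries on one input, including preprocessing.*

Soundness says that a single random replacement of $f$ backs all the "safe" answers, up to mass $\varepsilon$. Completeness says that the assessor accepts nearly as much mass as any replacement can protect at budget $R$. An assessor does not certify the undefended $f$.

Throughout, $1\le r\le n$ and $0<\varepsilon\le1/2$. The symbols $c,C,\varepsilon_0$ denote positive absolute constants, which we have not optimized.

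### 3.1 The Cost of Assessment

**Theorem 1** *(a) For every product distribution there is an $(r,(1+\varepsilon)r,\varepsilon)$-assessor of cost*

$$(n/\varepsilon)^{O\left(\varepsilon^{-4}\left(1+\min\{r,\ \sqrt n/r\}\right)\right)}.$$

*It accesses $\mu$ only through $O(n^2/\varepsilon^2)$ unlabelled samples. Its queries are non-adaptive if $r\ge n^{1/4}$.*

*(b) Let $\mu$ be uniform on $\{\pm1\}^n$ and let $\min\{r,\sqrt n/R\}\ge C$. Every $(r,R,\varepsilon_0)$-assessor, adaptive or not, has cost at least $\exp(c\min\{r,\sqrt n/R\})$.*

This answers Q1. The next theorem concerns the single number $\mathcal R_r(f)$. An *$(r,R,\varepsilon)$-estimator* outputs a value in $[\mathcal R_r(f)-\varepsilon,\ \mathcal R_R(f)+\varepsilon]$ with probability at least $0.99$.

**Theorem 2** *(a) For every product distribution there is an $(r,(1+\varepsilon)r,\varepsilon)$-estimator with the query bound of Theorem 1(a). It is non-adaptive if $r\ge n^{1/4}$.*

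*(b) Under the assumptions of Theorem 1(b), every non-adaptive $(r,R,0.05)$-estimator makes at least $\exp(c\min\{r,\sqrt n/R\})$ queries.*

### 3.2 The Cost of Defense

**Theorem 3** *(a) For every known product distribution with at most $m$ categories per feature, there is an $(r,(1+\varepsilon)r,\varepsilon)$-defense of cost*

$$(nm/\varepsilon)^{O\left(\varepsilon^{-4}\left(1+\min\{r,\ n/r^2\}\right)\right)}.$$

*(b) Let $\mu$ be uniform on $\{\pm1\}^n$ and let $\min\{r,n/R^2\}\ge C$. Every $(r,R,1/3)$-defense, adaptive or not, has cost at least $\exp(c\min\{r,n/R^2\})$.*

This answers Q2. The exponents differ because an assessor is judged on typical inputs, whereas a defense must also answer correctly on the exponentially rare inputs that an attacker selects. The upper bounds are proved in Appendices B and C, and the lower bounds in Appendix D.

### 3.3 Provably Accurate Assessment via Local Convex Optimization

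A *profile* is a family $h=(h_t)_{t\in\mathbb Z}$ of functions $\mathcal X\to[0,1]$ that is nondecreasing in $t$, equal to $0$ for all sufficiently small $t$, and equal to $1$ for all sufficiently large $t$. It is *consistent* if

$$h_t(x)\le h_{t+1}(y)\qquad\text{for all } t \text{ and all } x,y \text{ with } d(x,y)\le1.$$

The growing neighborhoods of a decision region give the basic example. We write $\|h-h'\|^2=\sum_t\mathbb E_\mu(h_t-h'_t)^2$ and measure inconsistency one feature at a time:

$$\mathcal E(h)=\sum_{i=1}^n\mathcal E_i(h),\qquad \mathcal E_i(h)=\sum_t\mathbb E_{x_{-i}}\min_{b\in\mathbb R}\mathbb E_{x_i}\left[(h_t-b)_+^2+(b-h_{t+1})_+^2\right].\tag{1}$$

**Theorem 4** *For every product distribution and every profile $h$, there is a consistent profile $\tilde h$ with $\|h-\tilde h\|^2\le\mathcal E(h)$.*

The proof is in Appendix A. Consistency is a worst-case condition, while $\mathcal E$ is an average. Theorem 4 passes between them with no loss in $n$ or in the alphabets, so $\mathcal E$ can serve as a penalty in a convex program for $\mathcal R_r(f)$.

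A near-optimal profile is almost unchanged by resampling features at a rate of order $r^2/n$. After this smoothing, accelerated gradient descent solves the program in $O_\varepsilon(1+\sqrt n/r)$ steps. The program has exponentially many variables, but one step at one input reads only polynomially many other inputs. Unrolling the steps gives the exponent $\sqrt n/r$.

## 4 COMPARING THE TWO COSTS

Table 1 summarizes Theorems 1 and 3.

**Table 1:** Logarithm of the optimal cost, up to a factor $O(\log n)$, for uniform binary features, $r=n^\alpha$, $R=(1+\varepsilon)r$ and fixed $\varepsilon\le\varepsilon_0$.

| Budget | Assessment | Defense |
|---|---|---|
| $0<\alpha\le1/4$ | $n^{\alpha}$ | $n^{\alpha}$ |
| $1/4\le\alpha\le1/3$ | $n^{1/2-\alpha}$ | $n^{\alpha}$ |
| $1/3\le\alpha<1/2$ | $n^{1/2-\alpha}$ | $n^{1-2\alpha}$ |

**Polynomial-cost defenses can lose almost the whole budget.** Take $R=n^{0.49}$ in Theorem 3(b). A polynomial-cost defense that always comes within $1/3$ of $\mathcal R_R(f)$ can do so only against $r=O(\log n)$ edits. This applies to every smoothing or ablation scheme evaluated with polynomially many samples.

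**Smoothness helps only through its constants.** Every labelling of the cube has a smooth score function, namely its multilinear extension. The gradient at a categorical input is determined by $n+1$ labels. The lower bounds therefore persist, up to that factor, for smooth classifiers with score and gradient access at categorical inputs.

## 5 CONCLUSION

For two-class classifiers on independent categorical features, we have determined the exponents of black-box assessment and defense up to a logarithmic factor. These are bounds on queries, and our large-budget defense uses unrestricted computation. The lower bound for estimating the single number $\mathcal R_r(f)$ covers only non-adaptive algorithms. Whether adaptivity helps there remains open, as do the cases of several classes and dependent features.

## A PROOF FOR THEOREM 4

Fix $L$ such that $h_t=0$ for $t<-L$ and $h_t=1$ for $t>L$. We work in the Euclidean space of real arrays with these boundary values. An *$i$-line* is a set of inputs on which $x_{-i}$ is fixed.

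Let $K_i$ be the closed convex set of arrays satisfying $h_t(x)\le h_{t+1}(y)$ for all $t$ and all $x,y$ on a common $i$-line, including $x=y$. Then $\bigcap_iK_i$ consists of consistent profiles. Let $\Pi_i$ be the nearest-point projection onto $K_i$, and put $D_ih=h-\Pi_ih$.

**Step 1: $\|D_ih\|^2\le\mathcal E_i(h)$ for a profile $h$.** Fix an $i$-line, and let $\phi_t(b)$ be the inner expectation in Eq. 1. Its derivative is

$$\phi_t'(b)=2\,\mathbb E(b-h_{t+1})_+-2\,\mathbb E(h_t-b)_+.$$

This is nondecreasing in $b$ and nonincreasing in $t$, and $\phi_t'(0)\le0\le\phi_t'(1)$. Hence the least $b_t\in[0,1]$ with $\phi_t'(b_t)\ge0$ minimizes $\phi_t$, and $b_t$ is nondecreasing in $t$.

On each line, clip $h_t$ to $[b_{t-1},b_t]$ for $|t|\le L$. The result lies in $K_i$, and the squared change on the line is at most $\sum_t\phi_t(b_t)$.

**Step 2: $\Pi_jK_i\subseteq K_i$.** We may assume $i\ne j$. Since $\mu$ is a product, $\Pi_j$ applies the same projection to every $j$-line.

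Let $u,v$ be the restrictions of an element of $K_i$ to two $j$-lines that differ at most in feature $i$. Then $u_t\le v_{t+1}$ pointwise. Let $U,V$ be their projections, and define

$$U'_t=\min(U_t,V_{t+1}),\qquad V'_{t+1}=\max(U_t,V_{t+1}).$$

Both $U'$ and $V'$ satisfy the boundary conditions and the constraints of a $j$-line. Matching two pairs of numbers in sorted order minimizes squared error, so

$$\|u-U'\|^2+\|v-V'\|^2\le\|u-U\|^2+\|v-V\|^2.$$

Projections are unique, so $U'=U$. Thus $U_t\le V_{t+1}$, as required.

**Step 3: gradient flow.** The function $e_i(h)=\|D_ih\|^2$ is convex with gradient $2D_ih$. Projections are nonexpansive, so Step 2 gives, for every array $h$,

$$e_i(h)\ \ge\ \|\Pi_jh-\Pi_j\Pi_ih\|^2\ \ge\ e_i(\Pi_jh)\ \ge\ e_i(h)-2\langle D_ih,D_jh\rangle.$$

Therefore $\langle D_ih,D_jh\rangle\ge0$. With $e=\sum_ie_i$, it follows that $\|\sum_iD_ih\|^2\ge e(h)$.

Run the flow $\dot h=-\sum_iD_ih$, whose vector field is Lipschitz, from the given profile. Along it, $\dot e=-2\|\dot h\|^2\le-2e$, so $e\to0$. Also $\frac{d}{ds}\sqrt e\le-\|\dot h\|$ while $e>0$. The trajectory thus has length at most $\sqrt{e(h)}$ and converges to a point of $\bigcap_iK_i$. Step 1 completes the proof. ∎

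## B THE ASSESSOR FOR LARGE BUDGETS

**Lemma 1** *For the uniform distribution on $\mathbb Z_M^n$ there is a non-adaptive $(r,(1+\varepsilon)r,2\varepsilon)$-assessor of cost $(nM/\varepsilon)^{O(\varepsilon^{-4}(1+\sqrt n/r))}$.*

*Proof.* Set

$$w=\lfloor\varepsilon r/2\rfloor+1,\qquad r'=r+2w-2\le(1+\varepsilon)r,\qquad \delta=\min\{1,\ \varepsilon^2w^2/(4n)\}.$$

For a function $y$ on $\mathcal X$, write

$$\mathcal I(y)=\sum_i\mathbb E\,\mathrm{Var}_{x_i}(y)=\sum_\chi|\chi|\,|\hat y(\chi)|^2,$$

where $|\chi|$ is the number of features on which the character $\chi$ depends.

**From profiles to answers.** Let $h^-$ be the average of $h_t$ over $-r-w<t\le-r$, and let $h^+$ be its average over $r\le t<r+w$. Put

$$p_h=fh^-+(1-f)(1-h^+).$$

If $h$ is consistent, then $h^-(x)\le h^+(y)$ whenever $d(x,y)\le2r$, so $p_h\in\mathcal P_r(f)$. By Jensen's inequality,

$$\mathbb E(p_h-p_{\tilde h})^2\le\|h-\tilde h\|^2/w.\tag{2}$$

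**A sparse noise operator.** We use the sampling idea of Alon & Roichman (1994). Draw $z\in\mathbb Z_M^n$ by starting from $0$ and resampling each coordinate uniformly with probability $1-e^{-\delta}$. Then $\mathbb E\chi(z)=e^{-\delta|\chi|}$.

Hoeffding's inequality and a union bound over the $M^n$ characters give $z_1,\dots,z_J$, with $J=O(n^2\varepsilon^{-2}\log M)$, such that

$$Py(x)=\frac1{2J}\sum_{j=1}^J\big(y(x+z_j)+y(x-z_j)\big)$$

has every Fourier multiplier within $\varepsilon/(4\sqrt n)$ of $e^{-\delta|\chi|}$. Fix such a $P$. Using $2\ell e^{-2\delta\ell}\le1/(e\delta)$ and $(1-e^{-s})^2\le s$, we obtain

$$\mathcal I(Py)\le\|y\|_2^2/\delta,\qquad \|y-Py\|_2\le\sqrt{\delta\,\mathcal I(y)}+\tfrac\varepsilon4\|y\|_2.\tag{3}$$

**The program.** Let $\mathcal D$ be the set of profiles that equal $0$ for $t<-r'$ and $1$ for $t>r'$. For real arrays $u$ with these boundary values, define

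$$(Tu)_t=\frac1w\sum_{s=0}^{w-1}Pu_{t+s},\qquad F(u)=-\mathbb E\,p_{Tu}+\frac{\mathcal E(Tu)}{\varepsilon^2w}.$$

The map $T$ averages translations in $x$ and $t$. It therefore preserves profiles and consistency.

**The program has a good solution.** Let $A=\mathrm{Rob}_{r'}(g)$ for an optimal $g$, and let $A_b=A\cap f^{-1}(b)$. The sets $A_0$ and $A_1$ are more than $2r'$ apart. Define a consistent $u^*\in\mathcal D$ by

$$u^*_t(x)=\mathbf 1[d(x,A_1)\le t+r']\qquad(|t|\le r'),$$

and let $\bar u_t=\frac1w\sum_{s=0}^{w-1}u^*_{t+s}$. Then $p_{\bar u}=1$ on $A$.

For adjacent $x,y$ we have $\bar u_t(x)\le\bar u_{t+1}(y)\le\bar u_t(y)+1/w$. Hence $\mathcal I(\bar u_t)\le n/(4w^2)$, and Eq. 3 gives $\|\bar u_t-P\bar u_t\|_2\le\varepsilon/2$. Since $\mathcal E(Tu^*)=0$,

$$F(u^*)\le-(1-\mathcal R_{r'}(f))+\varepsilon.\tag{4}$$

**The program is smooth.** On an $i$-line, the minimum in Eq. 1 is the squared distance from $(h_t,h_{t+1})$ to the convex set $\{(v,v'):\max v\le\min v'\}$. A squared distance to a convex set is convex and differentiable. Its first-order Taylor remainder is at most the squared norm of the increment.

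This particular set is invariant under adding one constant to both $v$ and $v'$. For an increment $(y_t,y_{t+1})$, the remainder is therefore at most

$$\min_b\mathbb E_{x_i}\big[(y_t-b)^2+(y_{t+1}-b)^2\big]=\mathrm{Var}_{x_i}y_t+\mathrm{Var}_{x_i}y_{t+1}+\tfrac12\big(\mathbb E_{x_i}(y_{t+1}-y_t)\big)^2.$$

Summing, the remainder of $\mathcal E$ is at most $2\sum_t\mathcal I(y_t)+\frac n2\sum_t\|y_{t+1}-y_t\|_2^2$.

Now substitute $Ty$ for $y$. We have $(Ty)_{t+1}-(Ty)_t=P(y_{t+w}-y_t)/w$, so Eq. 3 bounds the remainder by

$$(2/\delta+2n/w^2)\|y\|^2\le4\|y\|^2/\delta.$$

Thus $F$ is convex and has a $\beta$-Lipschitz gradient, with $\beta=8/(\varepsilon^2w\delta)$. The squared diameter of $\mathcal D$ is at most $2r'+1\le8w/\varepsilon$.

**The algorithm.** We use Theorem 4.4 of Beck & Teboulle (2009). Start from a fixed $v^1=u^0\in\mathcal D$ and iterate

$$u^k=\Pi_{\mathcal D}\big(v^k-\beta^{-1}\nabla F(v^k)\big),\qquad v^{k+1}=u^k+\gamma_k(u^k-u^{k-1}),$$

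with their universal coefficients $\gamma_k$. The theorem gives $F(u^N)-\min_{\mathcal D}F\le2\beta\,\mathrm{diam}(\mathcal D)^2/N^2$. This is at most $\varepsilon$ for

$$N=\lceil12\varepsilon^{-2}\delta^{-1/2}\rceil=O\big(\varepsilon^{-4}(1+\sqrt n/r)\big).$$

Let $h=Tu^N$. On input $x$, the assessor answers "safe" with probability $p_h(x)$.

**Correctness.** Eq. 4 gives $\mathbb Ep_h\ge1-\mathcal R_{r'}(f)-2\varepsilon$, which is completeness. It also gives $\mathcal E(h)\le(1+2\varepsilon)\varepsilon^2w$. By Theorem 4 and Eq. 2, some $p_{\tilde h}\in\mathcal P_r(f)$ satisfies $\|p_h-p_{\tilde h}\|_2\le2\varepsilon$, which is soundness.

**Cost.** Let $\Gamma$ consist of all sums $\pm z\pm z'+z''$, where $z,z'\in\{0,z_1,\dots,z_J\}$ and $z''$ has at most one nonzero coordinate. The value of $\nabla F(v)$ at $x$ depends only on $v$ and $f$ on $x+\Gamma$. The projection $\Pi_{\mathcal D}$ acts separately at each $x$.

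By induction, $p_h(x)$ is determined by the values of $f$ at $x$ plus sums of $N+1$ elements of $\Gamma$. These points do not depend on $f$, and there are at most $|\Gamma|^{N+1}=(nM/\varepsilon)^{O(N)}$ of them. ∎

## C PROOFS FOR THE UPPER BOUNDS

### C.1 Small budgets

**Lemma 2** *Let $\mu$ be uniform on $[M]^n$. There is a seeded algorithm of cost $(nM/\varepsilon)^{O(r/\varepsilon^2)}$ that decides membership in a set $A_\omega$ with the following property. Conditionally on an event of probability at least $1-\varepsilon$, the set contains no conflicting pair and has expected measure at least $1-\mathcal R_r(f)-\varepsilon$.*

In particular, declaring the members of $A_\omega$ safe gives an $(r,r,2\varepsilon)$-assessor.

*Proof.* The conflict graph is bipartite, with degree at most $\Delta=(nM)^{2r}$. Let $k=\lceil1/\varepsilon\rceil$ and start from the empty matching. In phase $j=1,\dots,k$, augment along a maximal family of vertex-disjoint augmenting paths with $2j-1$ edges. The final matching $\mathcal M$ has no augmenting path with at most $2k-1$ edges (Hopcroft & Karp, 1973).

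We use the seeded algorithm of Ghaffari (2022) for graphs with at most $N$ vertices and degree at most $\Delta'$. With probability at least $1-1/N$, it answers all membership queries according to one maximal independent set, using $\mathrm{poly}(\Delta')\log N$ adjacency queries for each answer.

Apply it in each phase to the intersection graph of the augmenting paths, with $\Delta'=\Delta^{O(k)}$ and $N=M^n\Delta^{2k}k/\varepsilon$. Stop any run that exceeds its query bound. All phases succeed with probability at least $1-\varepsilon$, and one query to $\mathcal M$ costs $\Delta^{O(k^2)}$.

We extract the set by layering, as in Faour & Kuhn (2020). Let $X_0$ be the set of unmatched inputs with label $1$. Let $Y_j$ be the set of neighbors of $X_{j-1}$ that lie in no earlier $Y_i$, and let $X_j$ be the set of their partners. For $j\le k$, every vertex of $Y_j$ is matched. The set

$$A_j=(X_0\cup\dots\cup X_{j-1})\cup\big(f^{-1}(0)\setminus(Y_1\cup\dots\cup Y_j)\big)$$

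has no conflicting pair, and its size is $M^n-|\mathcal M|-|Y_j|$.

Every $\mathrm{Rob}_r(g)$ has size at most $M^n-|\mathcal M|$. Choosing $j$ uniformly from $[k]$ therefore loses expected measure at most $1/k$. Membership in $A_j$ is determined within $2k$ steps in the conflict graph. ∎

### C.2 Removing the dependence on the alphabets

**Lemma 3** *Let $M=\lceil n^2/\varepsilon^2\rceil$. An $(r,R,\varepsilon')$-assessor for the uniform distribution on $[M]^n$ yields an $(r,R,\varepsilon'+\varepsilon)$-assessor of the same cost for any product distribution. The reduction uses $M$ unlabelled samples and preserves non-adaptivity.*

*Proof.* Let $Z$ be an $n\times M$ table of independent entries $Z_{ij}\sim\mu_i$. Let $u$ be uniform in $[M]^n$, and put $Z(u)=(Z_{i,u_i})_i$ and $f_Z=f\circ Z$.

On input $x$, sample $(Z,u)$ conditionally on $Z(u)=x$, by drawing both and overwriting the selected entries. Then run the given assessor for $f_Z$ at $u$.

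The map $Z$ does not increase distances, so $\mathbb E_Z\mathcal R_R(f_Z)\le\mathcal R_R(f)$. This proves completeness.

For soundness, let $p_Z\in\mathcal P_r(f_Z)$ witness the soundness of the given assessor. Define a consistent profile by

$$h^Z_t(u)=\max\{p_Z(v)f_Z(v):d(u,v)\le t\}\qquad(0\le t\le2r),$$

with value $0$ for $t<0$ and $1$ for $t>2r$. Then $p_Z\le f_Zh^Z_0+(1-f_Z)(1-h^Z_{2r})$. Put

$$h_t(x)=\mathbb E[h^Z_t(u)\mid Z(u)=x],\qquad q_h=fh_0+(1-f)(1-h_{2r}).$$

Jensen's inequality gives $\mathbb E(a_f-q_h)_+\le\varepsilon'$.

We next bound $\mathcal E(h)$. Fix $i$, $x_{-i}$ and $0\le t<2r$, and condition on $Z(u)_{-i}=x_{-i}$. The variable $B=\max_jh^Z_t(u_{-i},j)$ does not involve $u_i$, and $h^Z_t(u)\le B\le h^Z_{t+1}(u)$. Hence $h_t(x)\le b(x_i)\le h_{t+1}(x)$, where

$$b=\frac1M\sum_j\varphi_j,\qquad\varphi_j(a)=\mathbb E[B\mid Z_{ij}=a].$$

The entries $Z_{ij}$ are independent, so $\sum_j\mathrm{Var}\,\varphi_j\le\mathrm{Var}\,B\le1/4$. Consequently $\mathrm{Var}\,b\le1/(4M)$.

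Choosing the constant $\mathbb Eb$ in Eq. 1 bounds the corresponding term by $\mathrm{Var}\,b$. The terms with $t<0$ or $t\ge2r$ vanish. Thus $\mathcal E(h)\le nr/(2M)\le\varepsilon^2$. Theorem 4 supplies a consistent $\tilde h$ with $\|q_h-q_{\tilde h}\|_2\le\varepsilon$, and $q_{\tilde h}\in\mathcal P_r(f)$. ∎

**Proof of Theorems 1(a) and 2(a).** Apply Lemma 3 to Lemma 1 if $r\ge n^{1/4}$, and to Lemma 2 otherwise. Rescaling $\varepsilon$ gives Theorem 1(a). For any assessor, $1-\mathbb Ea_f$ lies in $[\mathcal R_r(f)-\varepsilon,\mathcal R_R(f)+\varepsilon]$. Averaging $O(\varepsilon^{-2})$ independent runs on random inputs, and rescaling again, gives Theorem 2(a). ∎

### C.3 Proof of Theorem 3(a)

It suffices to achieve error $O(\varepsilon)$ with each of the two exponents.

**Exponent $r$.** Let $M=\lceil nm/\varepsilon\rceil$. Round each marginal to positive multiples of $1/M$, changing it by at most $m/M$ in total variation. This changes every robust accuracy by at most $\varepsilon$. Let $Z:[M]^n\to\mathcal X$ be a coordinatewise map that takes the uniform distribution to the rounded one.

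Apply Lemma 2 to $f\circ Z$, and put $p(x)=\Pr_u[u\in A_\omega\mid Z(u)=x]$. Uniform preimages of $x$ and $y$ can be coupled to agree wherever $x$ and $y$ agree. Hence $p\in\mathcal P_r(f)$ on the success event of Lemma 2. Its expected mean is at least $1-\mathcal R_r(f)-O(\varepsilon)$.

Using $O(\varepsilon^{-2}\log(m^n/\varepsilon))$ seeded samples per input, we obtain estimates $\hat p$ that are all within $\varepsilon$ of $p$, with probability at least $1-\varepsilon$. Apply Observation 1 to $(\hat p-\varepsilon)_+\le p$. One prediction needs $\hat p$ and $f$ on a single $r$-ball, so the cost is $(nm/\varepsilon)^{O(r/\varepsilon^2)}$.

**Exponent $n/r^2$.** Use the notation of Appendix B, with a product orthonormal basis for $\mu$ in place of the characters. Let $\mathcal K$ be the set of consistent profiles that take their boundary values for $|t|>r'+w$ and whose layers change by at most $1/w$ between adjacent inputs. It contains $\bar u$, whose construction did not use uniformity, and $\mathbb Ep_{\bar u}\ge1-\mathcal R_{r'}(f)$.

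For $h\in\mathcal K$,

$$\mathbb Ep_h=\mathbb E(1-h^+)+\langle f,v\rangle,\qquad v=h^-+h^+-1.$$

Here $|v|\le1$ and $\mathcal I(v)\le n/w^2$. The part of $v$ above degree $D=\lceil n/(\varepsilon w)^2\rceil$ thus has norm at most $\varepsilon$.

There are at most $(nm)^D$ basis functions of degree at most $D$. Their empirical coefficients, computed from $\lceil(nm)^D/\varepsilon^2\rceil$ random queries, give $\tilde f$ with $\mathbb E\|\tilde f-f^{\le D}\|_2\le\varepsilon$. Replacing $f$ by $\tilde f$ changes the objective by at most $\varepsilon+\|\tilde f-f^{\le D}\|_2$, uniformly on $\mathcal K$. A maximizer $h$ of the estimated objective therefore has expected true value at least $1-\mathcal R_{r'}(f)-4\varepsilon$.

Output $g=\mathbf 1[h_0>\vartheta]$ with $\vartheta$ uniform in $(0,1)$. By consistency, $h^-(x)\le h_0(x')\le h^+(x)$ whenever $d(x,x')\le r$. So $\Pr[x\in\mathrm{Rob}_r(g)]\ge p_h(x)$. Finally, $D=O(1+\varepsilon^{-4}n/r^2)$. ∎

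## D PROOFS FOR THE LOWER BOUNDS

We may take $R$ to be an integer. Put

$$\theta=10^{-6}n/R,\qquad\Lambda=\theta^2/n.$$

By the choice of $C$, we may assume that $r$ and $\Lambda$ exceed any required absolute constant. In particular, $R\le\sqrt n\le\theta$. Parameters $k\le n/2$ and $\tau>0$ will be chosen for each theorem.

### D.1 Random cells

A *cell* $H$ is specified by a uniform $k$-subset $S\subseteq[n]$ and a uniform $\xi\in\{\pm1\}^n$. Write

$$\sigma(x)=\sum_{i\notin S}\xi_ix_i,\qquad s(x)=\sum_{i\in S}\xi_ix_i.$$

The cell contains the inputs with $\sigma\ge\theta$. Its *hole* is the part with $s>\tau$, and its *body* is the rest. Its *strip* is the set $\{\theta-2R\le\sigma<\theta+2R\}$. For an input outside the strip, $R$ edits cannot change membership in the cell.

Let $\pi(t)=\Pr[\sigma\ge t]$ and $\pi=\pi(\theta)$.

**Lemma 4** *For $v\ge0$ we have $\pi(\theta+v)\le e^{1-v\theta/(2n)}\pi$. The strip has measure at most $0.001\pi$.*

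*Proof.* Let $b(t)=\Pr[\sigma=t]$. At points of the support,

$$\frac{b(t+2)}{b(t)}=\frac{n-k-t}{n-k+t+2}.$$

For $t\ge\theta$ this ratio is at most $e^{-\theta/n}$, which gives the first claim.

For $t\le5\theta$ the ratio is at least $1-24\theta/n$. So for $t\le3\theta$ and $0\le j\le n/(48\theta)$, we have $b(t+2j)\ge b(t)/2$. Summing over $j$ gives $b(t)\le(96\theta/n)\,\pi(t)$. Applying this at the $2R$ support points of the strip yields

$$\pi(\theta+2R)\ge(1-192\cdot10^{-6})\,\pi(\theta-2R),$$

and the second claim follows. ∎

The next lemma says that the body is hard to find from deep inside the hole. A short move stays in the hole, and a long move leaves the cell.

**Lemma 5** *Fix $x,y$ and an attainable value $s_0\ge2\tau$. For a random cell,*

$$\Pr[y\text{ lies in the body}\mid\sigma(x)\ge\theta,\ s(x)=s_0]\le\eta,\qquad \eta:=4\exp\left(-\tfrac1{64}\min\left\{\tau,\ \tau\sqrt{\Lambda/k},\ \Lambda\right\}\right).$$

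*Proof.* Let $d(x,y)=\rho n$, where we may assume $\rho>0$. Condition further on $\sigma(x)=\sigma_0$. The pairs $(\mathbf 1[i\in S],\xi_ix_i)$ are then a uniform arrangement of a fixed multiset. Hence

$$\sigma(y)=\sigma_0-2U,\qquad s(y)=s_0-2V,$$

where $U$ and $V$ are sums of $\rho n$ draws without replacement from populations in $\{0,\pm1\}$. Their means are $\rho\sigma_0$ and $\rho s_0$, and the second population has mean square $k/n$. The Hoeffding and Bernstein bounds apply to such sums (Hoeffding, 1963, Theorem 4).

By Lemma 4, the event $\sigma_0>(1+\rho)\theta$ has conditional probability at most $e^{1-\rho\Lambda/2}$. Outside this event, $\sigma(y)\ge\theta$ requires $U\le\mathbb EU-\rho\theta/2$, which has probability at most $e^{-\rho\Lambda/8}$. Thus $y$ lies in the cell with probability at most $4e^{-\rho\Lambda/8}$. This settles the case $\rho>1/8$.

If $\rho\le1/8$, then $s(y)\le\tau$ requires $V\ge s_0/4\ge\mathbb EV+\tau/4$. By Bernstein's inequality, this has probability at most

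$$\exp\left(-\tfrac1{64}\min\{\tau^2/(\rho k),\ \tau\}\right).$$

Take the better of the two bounds, and use $\max\{\rho\Lambda,\ \tau^2/(\rho k)\}\ge\tau\sqrt{\Lambda/k}$. ∎

### D.2 Planting one cell

Let $\mathcal C$ be a collection of independent cells whose number is Poisson with mean $1/\pi$. Each input then lies in a Poisson(1) number of cells. Let $f$ indicate the union of their bodies.

Add one further independent cell $H$, and call the resulting collection and classifier $\mathcal C^+$ and $f^+$. Draw $x$ uniformly from $H$. Obtain $x'$ by setting each feature $i\in S$ to $\xi_i$, independently with probability $q$. We use the following parameters.

| | $k$ | $\tau$ | $q$ | $\log(1/\eta)$ |
|---|---|---|---|---|
| Assessment | $\lfloor r/20\rfloor^2$ | $4\sqrt k$ | $12/\sqrt k$ | $\Omega(\min\{r,\sqrt n/R\})$ |
| Defense | $r$ | $r/2$ | $1$ | $\Omega(\min\{r,n/R^2\})$ |

In both settings, standard binomial tail bounds show that each of the events $s(x)>\tau$, $s(x')<2\tau$ and $d(x,x')>r$ has probability at most $0.001$. We need four further facts.

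**(i) The optimal risk is small.** Let $g$ indicate the union of the cells of $\mathcal C$. Every input outside all holes and strips lies in $\mathrm{Rob}_R(g)$. Hence $\mathbb E\,\mathcal R_R(f)\le0.002$.

**(ii) The input $x'$ is uniform and independent of $\mathcal C$.** Given $H$, its density at $z$ relative to the uniform distribution is

$$\pi^{-1}\mathbf 1[z\in H]\prod_{i\in S}(1+q\xi_iz_i).\tag{5}$$

This averages to $1$ over $H$. In particular, $x'$ lies in no cell of $\mathcal C$ with probability $1/e$.

Let $\mathcal B$ be the union of the three events above and the event that $x'$ lies in a strip of $\mathcal C$. Then $\Pr[\mathcal B]\le0.004$.

**(iii) The planted cell is rarely detected.** Run an algorithm of cost $Q$ on input $x'$ with oracle $f$. Given $x'$, its queries are independent of $H$, even if they are adaptive.

The product in Eq. 5 depends only on $s(z)$. So given $x'$ and $s(x')$, the cell $H$ has the conditional law in Lemma 5. The run with oracle $f^+$ and the same seed is identical unless one of these queries lies in the body of $H$. Therefore

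$$\Pr[s(x')\ge2\tau\text{ and the two runs differ}]\le Q\eta.$$

**(iv) Planting can be undone.** For a Poisson collection and any $\Psi\ge0$, the Mecke formula states that $\mathbb E\sum_{H\in\mathcal C}\Psi(H,\mathcal C)=\pi^{-1}\mathbb E\,\Psi(H,\mathcal C^+)$. Define

$$W_q(z)=\sum_{H\in\mathcal C}\mathbf 1[z\in H]\prod_{i\in S}(1+q\xi_iz_i),$$

where $S$ and $\xi$ belong to the cell $H$. Thus $W_0(z)$ counts the cells containing $z$. For $z$ uniform and $\Phi\ge0$, the formula gives

$$\mathbb E\,\Phi(\mathcal C^+,x)=\mathbb E[W_0(z)\Phi(\mathcal C,z)],\qquad\mathbb E\,\Phi(\mathcal C^+,x')=\mathbb E[W_q(z)\Phi(\mathcal C,z)].\tag{6}$$

The compound Poisson sum $W_q$ has mean $1$ and variance $(1+q^2)^k$.

### D.3 Proof of Theorem 1(b)

Consider an assessor of cost $Q$, and let $\varepsilon_0\le0.001$. For each $f$, choose a witness $p_f$ of soundness and put $\zeta_f=(a_f-p_f)_+$. Completeness and (i) give $\mathbb E(1-a_f(z))\le0.003$.

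With probability at least $1/e-0.004>0.36$, the event $\mathcal B$ fails and $x'$ lies in no cell of $\mathcal C$. In that case $f^+(x)=1$, $f^+(x')=0$ and $d(x,x')\le r$. The two inputs conflict, so

$$1\le(1-a_{f^+}(x))+(1-a_{f^+}(x'))+\zeta_{f^+}(x)+\zeta_{f^+}(x').$$

All four terms are nonnegative, and we bound their expectations.

- By Eq. 6 and Cauchy–Schwarz, the first is at most $\sqrt{2\cdot0.003}<0.08$.
- By (ii) and (iii), the second is at most $0.003+0.001+Q\eta$.
- By Eq. 6, Cauchy–Schwarz and $q^2k=144$, the last two total at most $2\sqrt{(1+e^{144})\varepsilon_0}$. This is below $0.01$ for a suitable absolute $\varepsilon_0$.

It follows that $Q\eta\ge1/4$. ∎

### D.4 Proof of Theorem 3(b)

Consider a defense of cost $Q$, and let $g$ and $g^+$ be its outputs for $f$ and $f^+$ with the same seed. Put

$$\beta_b=\Pr[f(z)=b,\ z\notin\mathrm{Rob}_r(g)].$$

By (i), $\beta_0+\beta_1\le1/3+0.002$.

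With probability at least $1/e-\beta_0$, the input $x'$ lies in no cell of $\mathcal C$ and $g(x')=0$. Suppose also that $\mathcal B$ fails and that the two runs on $x'$ agree. Then $g^+(x')=0$, while $f^+(x)=1$ and $d(x,x')\le r$. Moreover, $x$ lies in exactly one cell of $\mathcal C^+$.

Apply Eq. 6 to the event that an input has label $1$, is unprotected, and lies in exactly one cell. This gives

$$\beta_1\ge1/e-\beta_0-0.004-Q\eta.$$

Hence $Q\eta\ge0.02$. ∎

### D.5 Proof of Theorem 2(b)

Take $k=\lfloor r/4\rfloor^2$ and $\tau=10^{-4}\sqrt k$, so that $\log(1/\eta)=\Omega(\min\{r,\sqrt n/R\})$. For a uniform input, each of the events $|s|<2\tau$ and $|s|>r$ has probability at most $0.001$.

Give each cell of $\mathcal C$ two bits $b,b'$. Set $f(z)=1$ if some cell containing $z$ has either $s(z)\ge2\tau$ and $b=1$, or $s(z)\le-2\tau$ and $b'=1$. Set $f(z)=0$ otherwise. The bits $b$ are independent and uniform. In the first model $b'=b$ for every cell, and in the second $b'=1-b$.

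**The risks differ.** In the first model, use the union of the cells with $b=1$ as the replacement. As in (i), $\mathbb E\,\mathcal R_R(f)\le0.002$.

In the second model, plant a cell $H$ and draw $x$ uniformly from it. Obtain $x'$ by flipping $|s(x)|$ features, chosen uniformly among those $i\in S$ for which $\xi_ix_i$ has the sign of $s(x)$. Then $s(x')=-s(x)$, and $x'$ is also uniform in $H$.

With probability at least $1/e-0.003$, we have $2\tau\le|s(x)|\le r$ and neither input lies in another cell. The two inputs then conflict, so an optimal replacement leaves one of them unprotected. Apply the first identity of Eq. 6 to each of them, with the event of being unprotected and lying in exactly one cell. This gives $2\,\mathbb E\,\mathcal R_r(f)\ge1/e-0.003$, so $\mathbb E\,\mathcal R_r(f)\ge0.18$.

After its output is clipped to $[0,1]$, an estimator must therefore have mean at most $0.062$ in the first model and at least $0.12$ in the second.

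**The answers are close in law.** Fix $Q$ non-adaptive queries. By Lemma 5, with probability at least $1-Q^2\eta$, no cell contains both a query with $s\ge2\tau$ and a query with $s\le-2\tau$. This event does not depend on the bits. When it holds, the answers involve at most one bit of each cell, so they have the same law in both models. Hence $Q^2\eta\ge0.05$. ∎
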